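# The Resolution Limit of MODL Coclustering in Large Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** MODL coclustering summarizes a directed multigraph by a grid of source and target clusters, chosen by minimizing a description length. For a graph with $m$ edges, its optimizer explores grids with $O(\sqrt m)$ clusters per side, and $\sqrt m$ is also the accepted resolution limit for criteria of this kind. We ask how fine the optimal grid can be when the graph is arbitrary. For $n$ vertices and any fixed average degree $d=m/n>2$, the largest possible number of cells is asymptotically $t(d)\,m$, where $t(d)$ solves an explicit equation and grows like $d/\log 4$. The upper bound holds for all graphs with $2\le d\le n^{1/3}$, and for denser graphs unless the clusters are of polylogarithmic average size on both sides. Above a constant degree, the same quantity is the sharp threshold for recovering a family of planted blockmodels. The resolution limit is therefore of order $m/\sqrt n$ clusters per side, and reaches $m^{2/3}$ up to logarithmic factors.

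## I. Introduction

A coclustering of a directed multigraph partitions the source vertices and the target vertices, and records the number of edges in each cell of the resulting grid. In the MODL approach of Boullé [1], [2], the size of this grid is inferred together with the partitions, by minimizing an exact description length. When the vertices are fixed and edges accumulate, the selected grid converges to the true edge density [1].

Large graphs are far from that regime, and the size of the grid then determines both what can be found and what it costs to find it. The running time guarantee in [1] comes from starting the search with $O(\sqrt m)$ clusters per side. This restriction looks harmless, since a calculation of Peixoto [4] indicates that such criteria cannot support more clusters anyway. However, that calculation concerns one particular block structure.

In this paper, we ask how many cells the optimal coclustering of *any* graph can have. We obtain three results.

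1. An upper bound of $(1+o(1))\,t(d)\,m$ cells, with no assumption on how the graph was generated.
2. Graphs that attain this bound, with its constant, for every fixed $d>2$. For $d<2$, the number of cells is bounded.
3. Regular planted graphs whose blocks are recovered by the global optimum right up to the bound, for degrees from a constant to nearly $\sqrt n$.

The square-root rule is thus too small by a factor of order $\sqrt d$. A search that obeys it can miss the optimum by a constant number of nats per edge.

Section II discusses earlier work. Section III recalls the criterion and defines the planted graphs. Section IV states the results, Section V compares them with the square-root rule, and Section VI concludes. The proofs are in the Appendix.

## II. Related Work

### A. Resolution limits

Fortunato and Barthélemy [3] showed that modularity merges small communities, by comparing a natural partition with the one obtained by merging clusters in pairs. For description length, Peixoto [4] obtained a maximum of order $\sqrt m$ detectable blocks by evaluating the criterion at the largest possible mutual information, that of a block-diagonal graph. This scale has since served as a reference for empirical comparisons [5]. Yen and Larremore [6] gain a constant factor with a prior adapted to bipartite graphs. Nested priors [7] go much further, by replacing the uniform prior on the cell counts.

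The closest rigorous work is that of Papamichalis and Ruane [8]. For a criterion with independent conjugate priors, they compare an assortative planted partition with its pairwise merge and find a limit of order $\sqrt{n/\log n}$.

Our upper bound also uses pairwise merges, but applies them to an arbitrary coclustering of an arbitrary graph. Our lower bounds keep the uniform prior and control all competing coclusterings. At fixed degree they agree with the order $\sqrt n$ of [4], and they show that the ratio to $\sqrt m$ is unbounded in the degree.

### B. Blockmodels with many blocks

Chin, Mossel, Sohn and Wein [9] study statistical and computational thresholds when the number of communities is given and may exceed $\sqrt n$. Our question concerns the number of clusters that a fixed criterion selects by itself.

### C. Asymmetry of random graphs

Our constructions need a graph of blocks with no approximate symmetry. Lemma 1 is a variant of the asymmetry results of [10], [11], extended to fractional partitions.

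## III. MODL Criterion and Planted Graphs

### A. The Criterion

We consider multigraphs with $n$ source and $n$ target vertices, which covers directed graphs on $n$ vertices. Logarithms are natural.

| Notation | Meaning |
|---|---|
| $m$, $d=m/n$ | number of edges, average degree |
| $k_S,k_T$ | numbers of nonempty source and target clusters of a coclustering $M$ |
| $K=k_Sk_T$ | number of cells (coclusters) |
| $n_a,m_a$ | numbers of vertices and edges of source cluster $a$ |
| $n_b,m_b$ | the same for target cluster $b$ |
| $m_z$ | number of edges in cell $z=(a,b)$ |
| $B(n,k)$ | number of partitions of $n$ elements into at most $k$ parts |

Let $f(\nu,\mu)=\log\frac{(\nu+\mu-1)!}{(\nu-1)!}$. After regrouping its terms, the criterion of [1, Theorem 1] is

$$
\begin{aligned}
c(M)={}&c_0+\log B(n,k_S)+\log B(n,k_T)+\log\binom{m+K-1}{m}\\
&-\sum_z\log m_z!+\sum_a f(n_a,m_a)+\sum_b f(n_b,m_b),
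\end{aligned}\tag{1}
$$

where $c_0$ depends only on the graph. A coclustering is *optimal* if it minimizes (1).

### B. The Threshold Function

Let $\varphi(v)=(1+v)\log(1+v)-v\log v$. The binomial term of (1) is approximately $m\varphi(K/m)$.

**Definition 1.** For $d>1$, let $t(d)$ be the positive solution of

$$\varphi(t)-\varphi(t/2)=\Big(1-\frac1d\Big)\log 2 .$$

The function $\Delta(v)=\varphi(v)-\varphi(v/2)$ increases from $0$ to $\log 2$, with

$$\frac1{2(v+1)^2}\le\Delta'(v)=\frac12\log\Big(1+\frac1{v(v+2)}\Big)\le\frac1{2v^2}.\tag{2}$$

So the solution is unique. Integrating (2) from $t(d)$ to infinity gives

$$\frac d{\log 4}-1\le t(d)\le\frac d{\log 4}.$$

### C. Planted Graphs

**Definition 2.** The *block graph* $H(k,D)$ is the union of $D$ independent uniform perfect matchings between $k$ source blocks and $k$ target blocks. Its $kD$ edges are called *links*.

**Definition 3.** For positive integers $k,w,d$, a *planted graph* is generated as follows.

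- Draw $H(k,D)$ with $D=dw$, and replace each link by $w$ edges.
- Give each block $w^2$ vertices.
- Independently in each block, distribute the $dw^2$ edge ends uniformly at random among the vertices, $d$ to each.

The graph is $d$-regular, with $n=kw^2$. We write $M^*$ for the coclustering into blocks. Given the block graph, this is the sampling scheme underlying the MODL likelihood for $M^*$.

## IV. Resolution Limit of the MODL Approach

### A. An Upper Bound for All Graphs

**Theorem 1.** *As $n\to\infty$, uniformly over multigraphs with $d\ge2$, every optimal coclustering such that*

$$\min(k_S,k_T)\le n/\log^2 n\tag{3}$$

*satisfies $K\le(1+o(1))\,t(d)\,m$. If $2\le d\le n^{1/3}$ and $n$ is large, every optimal coclustering satisfies (3).*

*Proof.* See Appendix.

The threshold has a simple interpretation. Merging the clusters of one side in pairs loses at most about $m\log2$ in fit. It saves $n\log2$ on the partition and $m\Delta(K/m)$ on the cell counts. These amounts balance at $K=t(d)m$.

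### B. Exact Limit at Fixed Degree

**Theorem 2.** *Fix $d>0$, and consider all sequences of multigraphs with $n\to\infty$ and $m/n\to d$, each with an optimal coclustering. If $d<2$, then $K$ is bounded. If $d>2$, the supremum of $\limsup K/m$ over these sequences equals $t(d)$.*

*Proof.* See Appendix.

For example, $t(3)\approx1.24$, $t(10)\approx6.24$ and $t(100)\approx71.1$.

### C. Recovery up to the Limit

The extremal graphs used for Theorem 2 have many isolated vertices. The next theorem shows that regular graphs also reach the limit, and that the clusters found are the true ones.

**Theorem 3.** *There is an absolute constant $d_0$ with the following property. Consider planted graphs with $n\to\infty$, $d\ge d_0$, $w\ge\log^{12}n$ and*

$$\frac{k^2}{t(d)\,m}\to\kappa\in[1/2,\infty).$$

*If $\kappa>1$, optimal coclusterings cannot have $(1+o(1))k$ clusters on each side. If $\kappa<1$, then with probability tending to one:*

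1. *every $M$ with $c(M)\le c(M^*)$ has $(1+o(1))k$ clusters on each side, and coincides with $M^*$ outside a set of $o(n)$ vertices;*
2. *every $M$ with $K\le k^2/2$ satisfies $c(M)-c(M^*)\ge\delta_\kappa\min(m,\,nk^2/K)$, where $\delta_\kappa>0$ depends only on $\kappa$.*

*Proof.* See Appendix.

The degree may be constant, or may grow up to $\sqrt n/(\log n)^{O(1)}$. When $d\to\infty$, the threshold is

$$k\sim\frac{m}{\sqrt{n\log4}}.$$

**Corollary 1.** *For $d\ge2$, optimal coclusterings satisfying (3) have $\min(k_S,k_T)=O(m^{2/3})$. There are planted graphs whose optimal coclusterings recover $m^{2/3}/(\log m)^{O(1)}$ blocks on each side.*

*Proof.* The first claim follows from Theorem 1 and $\min(n,m/\sqrt n)\le m^{2/3}$. For the second, let $d\to\infty$, $w=\lceil\log^{13}d\rceil$ and $k=\lceil t(d)dw^2/2\rceil$. Theorem 3 applies with $\kappa=1/2$, and $k\asymp m^{2/3}w^{-2/3}$. ∎

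## V. Comparison with the Square-Root Rule

### A. Comparison with Block-Diagonal Graphs

A graph with $k$ equal diagonal blocks has the largest possible mutual information, $\log k$, so it may seem to be the easiest structure to resolve. But merging its blocks in pairs on both sides divides $K$ by four and loses only $m\log2$. Since $\varphi(1)-\varphi(1/4)>\log2$, this merge is profitable once $k\ge\sqrt m$.

In a random block graph, no pairing of the sources is compatible with a pairing of the targets. Dividing $K$ by four then loses almost $2m\log 2$. Resolution is governed by the rate at which information is lost under merging, and this rate can be twice that of the diagonal.

### B. Consequence for Optimization

Take $\kappa<1$ and $d\to\infty$ in Theorem 3. By its second assertion, every coclustering with $O(\sqrt m)$ clusters per side exceeds the optimal description length by $\Omega(m)$. Restarts cannot close this gap as long as the search stays within that size.

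### C. Blockmodels with a Single Partition

The failure of the square-root rule does not depend on having two partitions. Identify the source and target vertices of a planted graph, block by block. Require a single partition, and charge it $n\log k_S$, as in [4], in place of the two $\log B$ terms. Call the resulting criterion $c'$.

Suppose $c'(M)\le c'(M^*)$ and $k_S\le(1-\varepsilon)k$. By (4) below,

$$c(M)-c(M^*)\le n\log(1-\varepsilon)+2k\log k<0 .$$

For $\kappa<1$ this contradicts Theorem 3. So, with probability tending to one, the minimizers of $c'$ also have at least $(1-o(1))k\asymp m/\sqrt n$ clusters.

## VI. Conclusion

We have determined the largest size of an optimal MODL coclustering at every fixed degree other than $2$, and shown that the same formula is a sharp recovery threshold for planted graphs. The limit is of order $m/\sqrt n$ clusters per side.

Some questions remain. For $d>n^{1/3}$, we do not exclude optimal coclusterings that violate (3). The constant $d_0$ given by our proof is large. Finally, the results concern the global optimum, and do not provide an algorithm that finds it.

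## Appendix

Throughout, $C$ denotes an absolute constant whose value may change.

### A. Preliminary Estimates

A partition into at most $k$ parts arises from between $1$ and $k!$ maps to $\{1,\dots,k\}$. Hence

$$(n-k)\log k\le\log B(n,k)\le n\log k .\tag{4}$$

Applying this to $\lceil\varepsilon k\rceil$ and using monotonicity in $k$, we get, for fixed $\varepsilon\in(0,1)$ and $k\le n$,

$$\log B(n,k)\ge(1-\varepsilon)n\log k-O_\varepsilon(n).\tag{5}$$

Stirling's formula gives, with $N=\nu+\mu$,

$$
\begin{aligned}
\log\binom{m+K-1}{m}&=m\varphi(K/m)+O(\log(m+K)),\\
f(\nu,\mu)&=N\log N-\nu\log\nu-\mu-\tfrac12\log(N/\nu)+O(1).
\end{aligned}\tag{6}
$$

The function $\theta(v)=1-v\varphi'(v)=1-v\log(1+1/v)$ is decreasing, and

$$\frac1{2(v+1)}\le\theta(v)\le\frac1{2v},\qquad \varphi(v)-\varphi(ve^{-u})=u-\int_0^u\theta(ve^{-r})\,dr.\tag{7}$$

We have $f(\nu,\mu)\ge\log\mu!$, $\ \sum_a\log m_a!\ge\sum_z\log m_z!$ and $\sum_b\log m_b!\ge\log m!-m\log k_T$. The one-cell model costs at most $c_0+\log m!+2(m+n)$. By symmetry between the sides, every optimal coclustering therefore satisfies

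$$\log B(n,k_S)+\log B(n,k_T)\le m\log\min(k_S,k_T)+2(m+n).\tag{8}$$

### B. Proof of Theorem 1

We may assume $d\le\sqrt n$, since otherwise (3) already implies the bound.

**A merging inequality.** Suppose one side has $k=j+sq$ clusters, with $j,q\ge1$. Sort them by number of vertices. Keep the $j$ largest, and merge the others in consecutive groups of $s$. This gives a coclustering $M'$ with $k'=j+q$ clusters on that side. The sum $\sum_z\log m_z!$ cannot decrease.

Consider a group with vertex counts $\nu_i$ and edge counts $\mu_i$. Put $N_i=\nu_i+\mu_i$, and let $\nu,\mu,N$ be the totals. By (6), the $f$ terms of this group increase by at most

$$\sum_iN_i\log\frac N{N_i}-\sum_i\nu_i\log\frac\nu{\nu_i}+\frac12\sum_i\log N_i+O(s).$$

The first sum is at most $N\log s$. The second is increasing in each $\nu_i$, so it is at least $s\nu_{\min}\log s$. Their difference is at most $\mu\log s+s(\nu_{\max}-\nu_{\min})\log s$.

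Because the clusters are sorted, the differences $\nu_{\max}-\nu_{\min}$ add up to at most $n/j$ over all groups. By concavity, the terms $\log N_i$ add up to at most $k\log((m+n)/k)$. Also, $k'\le(k/s)(1+js/k)$ and $0\le v\varphi'(v)\le1$. Therefore

$$
\begin{aligned}
c(M')-c(M)\le{}&\log\frac{B(n,k')}{B(n,k)}+m\Big[\log s-\varphi\Big(\frac Km\Big)+\varphi\Big(\frac K{sm}\Big)\Big]\\
&+\frac{mjs}{k}+\frac{ns\log s}{j}+\frac k2\log\frac{m+n}k+O(k+\log n).
\end{aligned}\tag{9}
$$

**The bound on $K$.** Suppose that, along some sequence, $M$ is optimal, (3) holds and $K\ge(1+\varepsilon)t(d)m$. Put $k=\min(k_S,k_T)$.

We first check that $k/d\to\infty$. We have $k\ge K/n\ge d^2/5$, which suffices when $d\to\infty$. When $d$ is bounded, we use that the other side has $\Omega(\sqrt n)$ clusters. Then (5) and (8) give $\log k\ge(\log n)/(3d)-O(1)$.

Apply (9) to the side with $k$ clusters, with $s=2$ and $j=\sqrt{k/d}+O(1)$ of the same parity as $k$. By (3) and (4), the first term is at most $-n\log2+o(n)$, and the second line is $o(n)$. Thus

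$$c(M')-c(M)\le-m\big[\Delta(K/m)-\Delta(t(d))\big]+o(n).$$

By (2), the bracket is $\Omega_\varepsilon(1/d)$. This contradicts optimality.

**Condition (3).** Suppose $d\le n^{1/3}$ and both sides have more than $n/\log^2n$ clusters. Apply (9) to either side, with $s=\lceil n^{1/5}\rceil$ and $j\in[s\log n,2s\log n]$ congruent to $k$ modulo $s$.

By (4) and (5), the first term is at most $-(1/5-o(1))n\log n$. By (7), the second is at most $m^2s/(2K)=o(n)$. The third is $o(n)$, the fourth is $O(n)$, and the fifth is at most $\frac16n\log n+O(n)$. The sum is negative, so $M$ is not optimal. ∎

### C. Tools for the Lower Bounds

A *fractional coclustering* of the blocks consists of nonnegative arrays $(\alpha_{ax})$ and $(\alpha_{by})$, with $\sum_a\alpha_{ax}=1$ for each source block $x$ and $\sum_b\alpha_{by}=1$ for each target block $y$. Put

$$s_a=\sum_x\alpha_{ax},\qquad s_b=\sum_y\alpha_{by},\qquad p_{z\ell}=\alpha_{ax}\alpha_{by},$$

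for a cell $z=(a,b)$ and a link $\ell$ from $x$ to $y$.

**Lemma 1.** *Let $k\to\infty$ and $D^2=O(k)$. With probability tending to one, $H(k,D)$ satisfies, for all fractional coclusterings and all weights $\omega_a,\omega_b\ge0$,*

$$\sum_{z=(a,b)}\omega_a\omega_b\sum_{\ell\ne\ell'}p_{z\ell}\,p_{z\ell'}\le Ck\log k\cdot\max_a(\omega_as_a)\cdot\max_b(\omega_bs_b).$$

*Proof.* Let $\sigma_1,\dots,\sigma_D$ be the matchings, so that link $(x,i)$ joins $x$ to $\sigma_i(x)$. The probability that some five links are parallel is at most $D^5/k^3\to0$.

For permutations $\pi,\pi'$, let $Z(\pi,\pi')$ count the ordered pairs of distinct links $(x,i),(\pi x,j)$ with $\sigma_j(\pi x)=\pi'\sigma_i(x)$. Split the source blocks into five sets of size at most $k/4$, and put $q=\lceil3k\log k\rceil$. If no five links are parallel, each link belongs to at most eight counted pairs. So if $Z\ge80q$, there are $q$ disjoint counted pairs whose blocks $x$ all lie in one of the five sets.

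For given $\pi,\pi'$, there are at most $5(kD^2)^q/q!$ candidates for such a family. A candidate involves at most $k/2$ values of each matching. Revealing these values one at a time shows that all its pairs are counted with probability at most $(2/k)^q$. The union bound over candidates and permutations is

$$5k^{2k}(2eD^2/q)^q\to0 .$$

Hence $Z(\pi,\pi')\le Ck\log k$ for all $\pi,\pi'$.

The sum in the lemma equals $\sum_{\ell\ne\ell'}F(x,x')F'(y,y')$, where $F(x,x')=\sum_a\omega_a\alpha_{ax}\alpha_{ax'}$ and $F'$ is its target analogue. The matrix $F$ is symmetric, with row sums at most $\max_a\omega_as_a$. After division by this number, it is dominated entrywise by a doubly stochastic matrix, which is an average of permutation matrices by Birkhoff's theorem. The same holds for $F'$. The normalized sum is therefore at most an average of values of $Z$. ∎

We use two more facts. For $A\ge e^2$ and $v>0$, we have $v\log\min(v,A)\ge v-1+(\sqrt v-1)^2$. If the sizes $s_a$ have sum $k$ and mean $\rho$, it follows that

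$$\frac1k\sum_as_a\log\min(s_a,A\rho)\ge\log\rho+\gamma,\qquad \gamma=\frac\rho k\sum_a\big(\sqrt{s_a/\rho}-1\big)^2.\tag{10}$$

Next, for $\tau>0$ define

$$g(u)=u-\frac ud-\varphi(\tau)+\varphi(\tau e^{-u})=\int_0^u\theta(\tau e^{-r})\,dr-\frac ud.\tag{11}$$

This function is convex, with $g(0)=0$ and $g(\log2)=\Delta(t(d))-\Delta(\tau)$.

### D. Proof of Theorem 2

For $d<2$, (5) and (8) give $(1-\varepsilon)\log K\le(d/2+o(1))\log K+O_\varepsilon(1)$. So $K$ is bounded.

Let $d>2$. The upper bound follows from Theorem 1 and the continuity of $t$. For the lower bound, fix $0<\tau<t(d)$ and set

$$k=\lfloor\sqrt{\tau dn}\rfloor,\qquad D=\lceil e^{\sqrt{\log n}}\rceil,\qquad w=\lfloor dn/(kD)\rfloor.$$

Regard each block of $H(k,D)$ as a single *core* vertex, replace each link by $w$ parallel edges, and add $n-k$ isolated vertices on each side. Then $m=dn-O(kD)$.

We use the matrix Hoeffding inequality [12, Theorem 1.3]. If $X_1,\dots,X_D$ are independent centered symmetric $N\times N$ matrices of norm at most $1$, then $\Pr(\lambda_{\max}(\sum_i X_i)\ge r)\le Ne^{-r^2/(8D)}$. Apply it to the symmetric dilations of the centered permutation matrices. We may then fix a block graph that satisfies Lemma 1 and whose adjacency matrix $H$ satisfies

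$$\|H-(D/k)\mathbf 1\mathbf 1^\top\|^2\le16D\log k.\tag{12}$$

Let $M$ be optimal. In the rest of this proof, $a$ and $b$ range over the clusters that meet the core, and $s_a,s_b$ are their numbers of core vertices. Let $\rho_S,\rho_T\ge1$ be the means of these sizes, with $\rho_S\ge\rho_T$ by symmetry, and put $u=\log(\rho_S\rho_T)$. Since $K\ge k^2e^{-u}$, it suffices to prove $u\to0$.

Let $I$ be the mutual information between the two clusters of a uniform link. Compare $M$ with the model that has the core vertices as singletons and one extra cluster per side. That model has mutual information at least $\log(k/D)$, and attains equality in $f(\nu,\mu)\ge\log\mu!$. Any model has at most $kD$ nonempty cells. So (4), (6) and Stirling's formula give

$$\Lambda:=\log(k/D)-I\ \le\ R(u)+o(1),\qquad R(u):=u-g(u).\tag{13}$$

**Case $\rho_S>D^{1/3}$.** Refining the target clusters to singletons can only increase $I$. Let $\mathbf 1_a$ be the indicator of cluster $a$ in the core. Jensen's inequality and (12) give

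$$I\le\log\sum_a\frac{\|H^\top\mathbf 1_a\|^2}{D^2s_a}\le\log\Big(1+\frac{16k\log k}{D\rho_S}\Big).$$

Hence $\Lambda\ge-\log(D/k+16\log k/\rho_S)\ge(1-o(1))\log\rho_S$. On the other hand, $R(u)\le\varphi(\tau)+(2/d)\log\rho_S$. As $d>2$, this contradicts (13).

**Case $\rho_S\le D^{1/3}$.** Put $L=e^2D^{1/3}$, $\omega_a=\min(1,L/s_a)$ and $\omega_b=\min(1,L/s_b)$. Let $h_z$ be the number of links in cell $z$. With expectations over a uniform link, Lemma 1 gives

$$\mathbb E[\omega_a\omega_bh_z]\le1+CL^2(\log k)/D=1+o(1).$$

By Jensen's inequality,

$$\Lambda=\mathbb E\log\frac{s_as_b}{h_z}\ge\mathbb E\log\min(s_a,L)+\mathbb E\log\min(s_b,L)-o(1).$$

By (10), the two expectations on the right add up to at least $u$. For positive integers $s$ we also have $s\log\min(s,L)\ge(s-1)\log4$. So their sum is at least $(2-1/\rho_S-1/\rho_T)\log4\ge(1-e^{-u})\log4$. Thus

$$\Lambda\ge V(u)-o(1),\qquad V(u)=\max\{u,\ (1-e^{-u})\log4\}.$$

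Since $\tau<t(d)$, we have $R(\log2)=\xi\log2$ for a constant $\xi\in(0,1)$. The function $R$ vanishes at $0$, is concave in $u$, and is convex as a function of $e^{-u}$. Using convexity for $u\le\log2$ and concavity for $u\ge\log2$, we obtain $R(u)\le\xi V(u)$. Now (13) forces $V(u)\to0$, and hence $u\to0$. ∎

### E. Proof of Theorem 3

The case $\kappa>1$ follows from Theorem 1, because $k\le n/\log^{24}n$.

Assume $\kappa<1$ and put $\tau=k^2/m$. Then $\tau\asymp d$, $w^2\asymp\sqrt n/d$ and $D^2=dk/\tau=O(k)$, all with absolute constants. In particular $m+1\le n^2$. Fix a block graph satisfying Lemma 1, and put

$$L=w^{1/4}\ge\log^3n,\qquad\lambda=\log n/\log L.$$

For large $n$, we have $\lambda\le33$ if $d\le n^{1/4}$, and $\lambda\le\log n$ otherwise. So $\lambda^2/d$ is below any prescribed constant once $d_0$ and $n$ are large.

Given $M$, call a nonempty intersection of a cluster and a block a *piece*. Let $P$ be the number of pieces on both sides. Let $\alpha_{ax}$ be the fraction of block $x$ in cluster $a$, and define $\alpha_{by}$ similarly. Put

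$$\rho_S=k/k_S,\qquad\beta_S=\frac1k\sum_{a,x}\alpha_{ax}\log\min(1/\alpha_{ax},L),\qquad\omega_a=\min(1,e^2\rho_S/s_a),$$

with the corresponding definitions on the target side. Finally, put

$$\beta=\beta_S+\beta_T,\qquad u=\log(k^2/K),\qquad\zeta=\min(1,dLe^{-u}),\qquad\omega_z=\zeta\omega_a\omega_b.$$

The quantity $\beta$ measures how much $M$ splits the blocks. Counting separately the pieces with $\alpha\ge1/L$ and those with $\alpha<1/L$ gives

$$P\log n\le2kL\log n+\lambda n\beta.\tag{14}$$

**Lemma 2.** *With probability tending to one, simultaneously for all $M$,*

$$\sum_z\log\big(m_z!\,\omega_z^{m_z}\big)\le kD\log w!-\frac{m\beta}8+o(n)\big(1+\min(e^u,d)\big).$$

*Proof.* Fix $M$. Call a cell $z$ *light* if $\omega_z\sum_\ell p_{z\ell}\le2/L$. For any other cell, call the pair $(z,\ell)$ *proper* if $\omega_z\sum_{\ell'\ne\ell}p_{z\ell'}\le1/L$, and *shared* otherwise. A cell belongs to at most one proper pair, and every proper pair has $p_{z\ell}>1/L$.

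Let $N_{z\ell}$ be the number of edges of link $\ell$ that fall in cell $z$. Let $J$ be the number of edges that do not belong to proper pairs. With $W=2e^2w/L$, define

$$
\begin{aligned}
Y_1&=\sum_{\text{proper}}\log N_{z\ell}!+J\log W-kD\log w!+\frac12\sum_{z,\ell}N_{z\ell}\log\min(1/p_{z\ell},L),\\
Y_2&=\sum_{\text{light}}m_z\log_+(m_z\omega_z/W),\qquad\qquad Y_3=\sum_{\text{shared}}N_{z\ell}.
\end{aligned}
$$

In a light cell, we use $m_z!\le m_z^{m_z}$. In any other cell, we use $\omega_z\le1$ and the fact that each shared edge multiplies the factorial by at most $m$. Since $p_{z\ell}\le\min(\alpha_{ax},\alpha_{by})$, the last term of $Y_1$ is at least $m\beta/4$. Hence

$$\sum_z\log(m_z!\,\omega_z^{m_z})\le kD\log w!-\frac{m\beta}4+Y_1+Y_2+Y_3\log m.\tag{15}$$

Let $Q$ be the law under which each edge end at block $x$ independently receives cluster $a$ with probability $\alpha_{ax}$, and similarly on the target side. The true law of these labels is $Q$ conditioned on each piece receiving exactly its expected number of ends. This event has probability at least $(m+1)^{-P}$, because an integral mean is a mode of a multinomial law. We bound three exponential moments under $Q$.

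*The variable $Y_1$.* It is a sum of independent contributions, one for each link. For a link $\ell$, let $1-\varepsilon$ be the largest $p_{z\ell}$ among its proper pairs, with $\varepsilon=1$ if there is none. Each edge of $\ell$ falls outside the proper pairs with probability at most $\varepsilon$. By the multinomial formula, the exponential moment of the contribution is at most

$$\sum_{j=0}^w\frac{(\varepsilon W\sqrt L)^j}{j!}\sum_{(N_z)}\prod_zp_{z\ell}^{N_z/2},$$

where the inner sum runs over counts on the proper pairs with total $w-j$.

There are at most $1+L\varepsilon$ proper pairs, so the inner sum has at most $(w+1)^{L\varepsilon}$ terms. Each term is at most $(1-\varepsilon/2)^{(w-j)/2}\le e^{-\varepsilon w/4}2^{j/2}$. The whole expression is therefore at most

$$\exp\Big(\varepsilon\big[W\sqrt{2L}+L\log(w+1)-w/4\big]\Big)\le1$$

for large $n$. Thus $\mathbb E_Qe^{Y_1}\le1$.

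*The variable $Y_2$.* A light cell has mean count $\mu_z\le W/(e^2\omega_z)$. The probability that given distinct cells have given counts $j_z$ is at most $\prod_z\mu_z^{j_z}/j_z!$. Moreover, $(j\omega_z/W)^j\mu_z^j/j!\le e^{-j}$. Summing over the set of cells whose counts exceed $W/\omega_z$, and over those counts, gives

$$\mathbb E_Qe^{Y_2}\le(1+2e^{-W})^{n^2}\le2.$$

*The variable $Y_3$.* It is a sum of independent indicators, so $\mathbb E_QL^{Y_3}\le\exp(L\,\mathbb E_QY_3)$. By the definition of shared pairs and Lemma 1,

$$L\,\mathbb E_QY_3\le wL^2\sum_z\omega_z\sum_{\ell\ne\ell'}p_{z\ell}p_{z\ell'}\le CwL^2\,k\log k\cdot\zeta e^u\le\frac{Cn\log n}{L}\min(e^u,d).$$

*Union bound.* Put $U=\lambda n\beta+7P\log n$. By Markov's inequality, the bounds

$$Y_1\le U,\qquad Y_2\le U,\qquad Y_3\log L\le U+L\,\mathbb E_QY_3$$

all hold under the true law, except with probability at most $4(m+1)^Pe^{-U}$.

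There are at most $(2n^3)^P$ arrays $\alpha$ with $P$ pieces. Each corresponds to at most $\exp(w^2\sum\alpha\log(1/\alpha))\le e^{\lambda n\beta}$ coclusterings. The total failure probability is at most $\sum_{P\ge1}4(2/n^2)^P\to0$.

When the three bounds hold, (14) gives

$$Y_1+Y_2+Y_3\log m\le32\lambda^2n\beta+O(kL\log^2n)+O\Big(\frac{n\log^2n}L\Big)\min(e^u,d).$$

The first term is at most $m\beta/8$, and the two $O(\cdot)$ factors are $o(n)$. Together with (15), this proves the lemma. ∎

**A lower bound on the criterion.** Since the graph is regular, (6) gives

$$\sum_af(n_a,m_a)=\text{const}+\frac mk\sum_as_a\log s_a+O(k_S\log n),$$

where the constant does not depend on $M$. For $M^*$, all sizes $s_a,s_b$ equal $1$, and $\sum_z\log m_z!\ge kD\log w!$. Using (4) and (6), we obtain

$$
\begin{aligned}
c(M)-c(M^*)\ge{}&m\,(g(u)-u)+\frac mk\Big(\sum_as_a\log s_a+\sum_bs_b\log s_b\Big)\\
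&+kD\log w!-\sum_z\log m_z!-O(P\log n).
\end{aligned}
$$

Now insert Lemma 2, noting that

$$\sum_zm_z\log\omega_z=m\log\zeta+\frac mk\Big(\sum_as_a\log\omega_a+\sum_bs_b\log\omega_b\Big).$$

Apply (10) with $A=e^2$ on both sides, calling the remainders $\gamma_S$ and $\gamma_T$, and absorb $O(P\log n)$ by (14). With $\eta=\gamma_S+\gamma_T+\beta/9$, this gives

$$\frac{c(M)-c(M^*)}m\ge g(u)+\log\zeta+\eta-o(1)\,\frac{1+\min(e^u,d)}d.\tag{16}$$

**Coarse models: $u\ge\log2$.** By (2), $g(\log2)\ge\delta/d$ for some $\delta\in(0,1)$ depending only on $\kappa$. Convexity gives $g(u)\ge\delta u/d$. By (7) and (11),

$$\Big(1+\frac1\delta\Big)g(u)\ge g(u)+\frac ud\ge\frac12\log\frac{\tau+e^u}{\tau+1}\ge\frac{\min(e^u,d)}{Cd}.$$

If $e^u\le dL$, then $\zeta=1$. If $e^u>dL$, then $u\le2\log n$ gives

$$g(u)+\log\zeta\ge\log(dL)-\varphi(\tau)-\frac ud\ge\Big(1-\frac{2\lambda}d\Big)\log L-C\ge1.$$

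In both cases, the right side of (16) is at least $\delta_\kappa\min(e^u,d)/d$. This proves the second assertion.

**Remaining models.** Suppose $c(M)\le c(M^*)$. Then $u<\log2$, and (16) becomes

$$g(u)+\eta\le o(1/d).\tag{17}$$

On $(-\infty,\log2]$, (7) and (11) give $|g'|\le C/d$ and $g\ge-C/d$. Hence $\eta\le C/d$.

We show that this forces the cluster sizes to be nearly integral. Let $\|s\|$ be the distance from $s$ to $\mathbb Z$. If $0<\rho\le4$ and $j$ is a positive integer nearest to $\rho$, then for all $s>0$,

$$|s-j|\le C\Big[\big(\sqrt{s/\rho}-1\big)^2+\|s\|/\rho\Big].\tag{18}$$

Indeed, there are three cases.

- If $|s-j|\le1/2$, then $|s-j|=\|s\|$.
- If $|s-\rho|\ge\rho/16$, the square is at least $(1+s/\rho)/C$.
- Otherwise $|s-j|\le1$. In this case $\|s\|\ge1/4$ when $\rho\ge1/2$, and $\|s\|=s\ge\rho/2$ when $\rho<1/2$.

Since $\alpha\log\min(1/\alpha,L)\ge\alpha(1-\alpha)\ge\|\alpha\|/2$, we have $\sum_a\|s_a\|\le2k\beta_S$. Let $j_S$ be a positive integer nearest to $\rho_S$. Averaging (18) over the clusters shows that, if $\rho_S\le4$,

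$$|\rho_S-j_S|\le\frac1{k_S}\sum_a|s_a-j_S|\le C\eta.\tag{19}$$

The same holds on the target side.

Recall that $\rho_S\rho_T=e^u<2$. So (19) applies to the smaller of the two means, and shows that it exceeds $1/2$ when $d_0$ is large. The larger is then at most $4$, so (19) applies to both. It follows that $j_Sj_T\in\{1,2\}$ and $|u-\log(j_Sj_T)|\le C\eta$. The bound $|g'|\le C/d$ now turns (17) into

$$g(\log(j_Sj_T))+\eta/2\le o(1/d).$$

As $g(\log2)\ge\delta/d$, we conclude that $j_S=j_T=1$ and $\eta=o(1)$. By (19), both sides have $(1+o(1))k$ clusters.

Finally, assign each source block to a cluster containing its largest piece, and let $r_a$ be the number of blocks assigned to $a$. Then

$$\sum_x\big(1-\max_a\alpha_{ax}\big)\le k\beta_S=o(k),\qquad\sum_a(r_a-1)_+\le\sum_a|s_a-1|+k\beta_S=o(k).$$

Delete the vertices outside the largest pieces, and all but one of the blocks assigned to each cluster. Do the same on the target side. This removes $o(n)$ vertices, and $M$ coincides with $M^*$ on the rest. ∎

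## References

[1] M. Boullé, "Universal approximation of edge density in large graphs," arXiv:1508.01340, 2015.

[2] M. Boullé, "Data grid models for preparation and modeling in supervised learning," in *Hands-On Pattern Recognition*, Microtome, 2011.

[3] S. Fortunato and M. Barthélemy, "Resolution limit in community detection," *Proc. Natl. Acad. Sci. USA*, vol. 104, 2007.

[4] T. P. Peixoto, "Parsimonious module inference in large networks," *Phys. Rev. Lett.*, vol. 110, 148701, 2013.

[5] A. Ghasemian, H. Hosseinmardi and A. Clauset, "Evaluating overfit and underfit in models of network community structure," arXiv:1802.10582, 2018.

[6] T.-C. Yen and D. B. Larremore, "Community detection in bipartite networks with stochastic block models," *Phys. Rev. E*, vol. 102, 032309, 2020.

[7] T. P. Peixoto, "Hierarchical block structures and high-resolution model selection in large networks," *Phys. Rev. X*, vol. 4, 011047, 2014.

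[8] M. Papamichalis and R. Ruane, "Evidence thresholds of collapsed structured block models," arXiv:2601.02828, 2026.

[9] B. Chin, E. Mossel, Y. Sohn and A. S. Wein, "Stochastic block models with many communities and the Kesten–Stigum bound," arXiv:2503.03047, 2025.

[10] P. Erdős and A. Rényi, "Asymmetric graphs," *Acta Math. Acad. Sci. Hungar.*, vol. 14, 1963.

[11] J. H. Kim, B. Sudakov and V. H. Vu, "On the asymmetry of random regular graphs and random graphs," *Random Structures & Algorithms*, vol. 21, 2002.

[12] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
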